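# Two-Sided Spectral Optimality Bounds for ICA Algorithms

Claude

*Autonomous unpublished manuscript*

Abstract— **In orthogonal Independent Component Analysis, the mixing matrix is estimated by minimising the off-diagonal energy of several symmetric matrices. A known spectral relaxation bounds this non-convex minimum from below, but it can vanish on data that are far from jointly diagonalizable. We ask whether eigenvalues alone can determine the minimum on every input. We show that they do, up to a factor $O(\log^3 n)$, where $n$ is the number of sources. The estimate is an explicit formula that compares the spectra of one operator on symmetric and on skew-symmetric matrices. It needs no assumption on the noise, the joint eigenvalues or the number of matrices. The same spectrum gives a second bound, whose relative optimality gap vanishes quadratically with the noise level.**

## I. INTRODUCTION

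Cumulant-based methods for Independent Component Analysis (ICA) look for an orthogonal matrix that makes $R$ symmetric $n\times n$ matrices as diagonal as possible [Cardoso, 1999]. To assess the output of an iterative solver, [Colombo et al., 2016] write the objective as a quadratic function of $U\otimes U$ and drop the Kronecker constraint. This gives a lower bound on the global minimum, equal to a sum of eigenvalues of an $n^2\times n^2$ matrix. The bound is accurate in their experiments when $R\gg n$. However, it is zero whenever $R\le n$, and the relative gaps in their Table I do not decrease as the noise level falls from $10^{-1}$ to $10^{-12}$.

It is natural to ask whether this limitation is shared by all eigenvalue bounds. *Is there an operator, quadratic in the data, whose spectrum determines the size of the global minimum for every input?*

Existing estimates do not answer this question. For two matrices, the minimum is bounded above and below in terms of their commutator [Glashoff and Bronstein, 2013]. Stronger upper bounds follow from quantitative forms of Lin's theorem [Kachkovskiy and Safarov, 2016] [Bansil and Kachkovskiy, 2026]. The upper and lower bounds cannot match in general, because replacing $(A,B)$ by $(aA,B/a)$ preserves the commutator and sends the minimum to zero as $a\to\infty$. The gap-free analysis of [He and Kressner, 2022] locates the minimum, with constant probability, within a factor $O(n^7R^2)$.

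We give a positive answer, with a factor $O(\log^3 n)$ independent of $R$. The operator is the sum of the double commutators with the data. Its approximate kernel was used for block diagonalization in [Maehara and Murota, 2011]. We use its whole spectrum, together with the parity of each eigenvalue under transposition. For commuting data the even and odd spectra cancel, except for $n$ zeros. Our main result is that the failure of this cancellation measures the distance to commuting data.

Sections II and III introduce the problem and the spectral quantities. The main theorem is stated in Section IV and proved in Section V. Section VI treats small noise and complex signals, and Section VII shows that the formula must lose a power of $\log n$.

## II. ICA AND COMMUTING MATRICES

For a white signal $x=U_0s$ with independent sources, the orthogonal matrix $U_0$ diagonalizes all slices of the fourth-order cumulant tensor. The observed slices have the form

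$$M_r=U_0\Lambda_rU_0^T+\sigma F_r,\qquad r=1,\dots,R,\tag{1}$$

with $\Lambda_r$ diagonal, $F_r$ symmetric and $\|F_r\|\le1$. One estimates $U_0$ by minimising

$$\mathcal L(U)=\sum_{r=1}^R\|\mathrm{off}(U^TM_rU)\|^2,\qquad U\in O(n),\tag{2}$$

where off sets the diagonal to zero. The minimum $\mathcal L_{\rm opt}$ is the squared distance from the data to the commuting symmetric families. It is therefore the least noise energy compatible with (1).

From now on the $M_r$ are arbitrary real symmetric matrices and $n\ge2$. We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\langle X,Y\rangle=\mathrm{Tr}(X^*Y)$. Logarithms are natural. The letter $C$ denotes an absolute constant that may change from line to line.

## III. A SIGNED SPECTRAL RELAXATION

### A. Two Relaxed Objectives

The bound $L(V_*)$ of [Colombo et al., 2016] is the sum of the $n^2-n$ smallest eigenvalues of $\hat m\hat m^T=\sum_r\mathrm{vec}(M_r)\mathrm{vec}(M_r)^T$. No function of this spectrum can estimate $\mathcal L_{\rm opt}$ within a finite factor. Indeed, let

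$$\sigma_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\sigma_3=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$

The pairs $(I,\sigma_3)$ and $(\sigma_1,\sigma_3)$ both give the spectrum $2,2,0,0$, and only the first commutes.

Consider instead the operator on $\mathbb C^{n\times n}$ defined by

$$\Delta X=\frac12\sum_r[M_r,[M_r,X]],\qquad\langle X,\Delta X\rangle=\frac12\sum_r\|[M_r,X]\|^2 .\tag{3}$$

Its entries are linear combinations of those of $\hat m\hat m^T$. It is real and positive semi-definite, and it commutes with the transposition map $\mathsf T$. Let $\lambda_1^+\le\lambda_2^+\le\cdots$ be its eigenvalues on symmetric matrices, and $\lambda_i^-$ those on skew-symmetric matrices.

If $u_i$ are the columns of $U$ and $E_i=u_iu_i^T$, then

$$\mathcal L(U)=\sum_{i=1}^n\langle E_i,\Delta E_i\rangle.\tag{4}$$

Relaxing the $E_i$ to arbitrary orthonormal symmetric matrices gives

$$L_\Delta:=\lambda_1^++\dots+\lambda_n^+\le\mathcal L_{\rm opt}.\tag{5}$$

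This bound can still vanish on non-commuting data (Section VII).

### B. The Signed Heat Trace

Suppose that the data commute and have joint eigenvalues $x_1,\dots,x_n\in\mathbb R^R$. Each pair $i<j$ contributes $\frac12\|x_i-x_j\|^2$ to both spectra, and the remaining $n$ symmetric eigenvalues are zero. Hence the function

$$h(t)=n-\sum_ie^{-t\lambda_i^+}+\sum_ie^{-t\lambda_i^-}=n-\mathrm{Tr}(\mathsf Te^{-t\Delta})\tag{6}$$

vanishes identically. This cancellation is analogous to the one in [McKean and Singer, 1967]. For general data we define

$$H=\sup_{t\in2^{\mathbb Z}}\frac{h(t)}{2t}.\tag{7}$$

Since $\mathrm{Tr}(\mathsf T)=n$ and $\mathrm{Tr}(\mathsf T\Delta)=0$, we have $|h(t)|\le\frac12t^2\mathrm{Tr}(\Delta^2)$. As $h$ is also bounded, the terms in (7) decay geometrically at both ends. Like $L(V_*)$, the number $H$ is read off from one $n^2\times n^2$ eigenvalue problem.

## IV. TWO-SIDED BOUNDS

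**Theorem 1.** *There is an absolute constant $C$ such that, for all $n\ge2$, all $R$ and all real symmetric $n\times n$ matrices $M_1,\dots,M_R$,*

$$H\le\mathcal L_{\rm opt}\le C(\log n)^3H.\tag{8}$$

Thus $\mathcal L(U_*)-H$ is a valid optimality gap for any computed solution $U_*$. Moreover, the ratio $\mathcal L(U_*)/H$ overstates the true ratio $\mathcal L(U_*)/\mathcal L_{\rm opt}$ by at most a factor $C\log^3n$.

### Outline of the proof

(i) *Random unitaries*: $e^{-t\Delta}$ is an average of unitary conjugations, and $h(t)$ measures how far these unitaries are from symmetric. This gives the lower bound. It also shows that the unitaries almost commute.

(ii) *Construction of a frame*: we sample $O(\log n)$ unitaries at each of $O(\log n)$ scales and localise their spectra one after another. This yields a redundant system of approximate common eigenvectors.

(iii) *Orthogonalisation*: random deflation turns the system into a real orthonormal basis, at the cost of a third logarithm.

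(iv) *Removal of the truncation*: steps (ii) and (iii) control (4) with $\Delta$ replaced by $(1-e^{-\tau\Delta})/\tau$. A small correction of the basis controls (4) itself.

## V. PROOF OF THEOREM 1

Put $A_t=1-e^{-t\Delta}$, so that

$$\tfrac12\min(t\Delta,1)\preceq A_t\preceq\min(t\Delta,1).\tag{9}$$

For a unitary $W$, let $\mathrm{Ad}_WX=WXW^*$.

### A. Random Unitaries

Let $G=\sum_r\varepsilon_rM_r$, with independent uniform signs $\varepsilon_r$. Then

$$\mathbb E\,\mathrm{Ad}_{\exp(i\sqrt sG)}=1-s\Delta+O(s^2).$$

The convex hull of the maps $\mathrm{Ad}_W$ is compact and closed under products. Taking $s=t/k$, raising to the power $k$ and letting $k\to\infty$, we see that it contains $e^{-t\Delta}$. So there is a random unitary $W$, with finitely many values, such that $\mathbb E\,\mathrm{Ad}_W=e^{-t\Delta}$. This fact is classical [Kümmerer and Maassen, 1987]. We say that such a $W$ *has time $t$*.

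Evaluating the trace on matrix units gives $\mathrm{Tr}(\mathsf T\,\mathrm{Ad}_W)=\sum_{p,q}\overline{W_{pq}}W_{qp}=\langle W,W^T\rangle$. Every $W$ of time $t$ therefore satisfies

$$\mathbb E\|W-W^T\|^2=2h(t),\qquad\mathbb E\|[W,X]\|^2=2\langle X,A_tX\rangle.\tag{10}$$

For $U\in O(n)$ we have $\|W-W^T\|\le2\|\mathrm{off}(U^TWU)\|$. By (4) and (9),

$$h(t)\le2\sum_i\big(1-\mathbb E|u_i^TWu_i|^2\big)=2\sum_i\langle E_i,A_tE_i\rangle\le2t\,\mathcal L(U).$$

This proves $0\le H\le\mathcal L_{\rm opt}$.

Now let $W,W'$ be independent, of time $t\in2^{\mathbb Z}$. Their product has time $2t$, and

$$[W,W']=\big(WW'-(WW')^T\big)+(W'^T-W')W^T+W'(W^T-W).$$

By (10) and the triangle inequality,

$$\mathbb E\|[W,W']\|^2\le\Big(\sqrt{2h(2t)}+2\sqrt{2h(t)}\Big)^2\le49Ht.\tag{11}$$

### B. Construction of a Frame

A *frame* is a finite family of weights $w_i>0$ and unit vectors $v_i\in\mathbb C^n$ such that $\sum_iw_iP_i=I$, where $P_i=v_iv_i^*$.

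**Lemma 1.** *For every $\tau\in2^{\mathbb Z}$ and every integer $J\ge1$ there is a frame with*

$$\sum_iw_i\langle P_i,A_\tau P_i\rangle\le C\big(J\log(nJ)\,H\tau+n2^{-J}\big).\tag{12}$$

*Proof.* A frame defines a seminorm on linear maps $B$ of $\mathbb C^{n\times n}$ by $N(B)^2=\sum_iw_i\|BP_i\|^2$. It satisfies

$$N(1)^2=n,\qquad N(B'B)\le\|B'\|_{\rm op}N(B),\qquad N(\mathrm{Ad}_V-\mathrm{Ad}_{V'})\le2\|V-V'\|\tag{13}$$

for unitary $V,V'$. The last inequality follows from $\|aa^*-bb^*\|\le2\|a-b\|$ for unit vectors $a,b$.

Fix the following objects on the unit circle, independently of the data:

- a smooth function $\psi$ with $|\psi|\le2$ and $|\psi(z)-(1-z)|\le1/8$, which vanishes for $|z-1|\le1/16$;
- finitely many arcs $I_a$ of diameter at most $1/16$;
- smooth functions $f_a\ge0$ with $\sum_af_a^2=1$, such that the support of $f_a$ is at distance at least $\rho>0$ from the complement of $I_a$.

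Let $t_j=2^j\tau$ and $m=\lceil C_0\log(nJ)\rceil$, with $C_0$ chosen below. For each $j=0,\dots,J-1$, draw $m$ unitaries of time $t_j$, all independently. List them as $W_1,\dots,W_{mJ}$, with times $s_1\le s_2\le\cdots$. Then $\sum_{k<l}s_k\le2ms_l$.

For a string $\mathbf a=(a_1,\dots,a_l)$ put

$$K_{\mathbf a}=f_{a_l}(W_l)\cdots f_{a_1}(W_1).$$

Summing over the strings of any fixed length gives $\sum K_{\mathbf a}^*K_{\mathbf a}=\sum K_{\mathbf a}K_{\mathbf a}^*=I$. Our frame consists of the non-zero columns $\sqrt{w_i}\,v_i$ of the matrices $K_{\mathbf a}^*$ with $|\mathbf a|=mJ$.

*1) The earlier factors almost commute with $W_l$.* Let $\Psi_kX=\mathbb E\sum_af_a(W_k)Xf_a(W_k)$. In an eigenbasis of $W_k$, with eigenvalues $z_p$, the map under the expectation multiplies the entry $(p,q)$ by

$$\sum_af_a(z_p)f_a(z_q)=1-\tfrac12\sum_a\big(f_a(z_p)-f_a(z_q)\big)^2\in[0,1].$$

Hence $0\preceq\Psi_k\preceq1$. Since the $f_a$ are Lipschitz, (9) and (10) give

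$$\langle X,(1-\Psi_k)X\rangle\le C\,\mathbb E\|[W_k,X]\|^2\le Cs_k\langle X,\Delta X\rangle.\tag{14}$$

Fix $l$ and a matrix $X$. Set $X_0=X$ and $X_k=\Psi_kX_{k-1}$. By independence,

$$Q(X):=\mathbb E\sum_{|\mathbf b|=l-1}\|[X,K_{\mathbf b}]\|^2=2\,\mathrm{Re}\langle X,X-X_{l-1}\rangle=2\sum_{k<l}\mathrm{Re}\langle X,(1-\Psi_k)X_{k-1}\rangle.$$

We bound this as in the proof of the quantum union bound in [O'Donnell and Venkateswaran, 2022]. Since $1-\Psi_k\preceq1-\Psi_k^2$,

$$\sum_{k<l}\langle X_{k-1},(1-\Psi_k)X_{k-1}\rangle\le\|X\|^2-\|X_{l-1}\|^2=Q(X)-\|X-X_{l-1}\|^2\le Q(X).$$

The Cauchy–Schwarz inequality and (14) then yield

$$Q(X)\le4\sum_{k<l}\langle X,(1-\Psi_k)X\rangle\le Cms_l\langle X,\Delta X\rangle.$$

We also have $Q(X)\le4\|X\|^2$.

Split $X=X'+X''$ according to the spectral subspaces $s_l\Delta\le1$ and $s_l\Delta>1$. Apply the first bound to $X'$ and the second to $X''$. By (9),

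$$Q(X)\le2Q(X')+2Q(X'')\le Cm\langle X,A_{s_l}X\rangle.$$

As $W_l$ is independent of the earlier unitaries, we may take $X=W_l$ and average. By (10) and (11),

$$\mathbb E\sum_{|\mathbf b|=l-1}\|[W_l,K_{\mathbf b}]\|^2\le CmHs_l.\tag{15}$$

*2) The frame localises $W_l$.* Let $\Pi_a$ be the spectral projector of $W_l$ for the complement of $I_a$. For a frame vector $v_i$ coming from the string $\mathbf a$, put $v_i'=(I-\Pi_{a_l})v_i$.

The unitary operator $\mathrm{Ad}_{W_l}$ has eigenvalues $z_p\bar z_q$, and $|z_p\bar z_q-1|\le1/16$ when $z_p,z_q\in I_{a_l}$. So $\psi(\mathrm{Ad}_{W_l})$ annihilates $v_i'v_i'^*$. Moreover,

$$\|P_i-v_i'v_i'^*\|^2=1-\|v_i'\|^4\le2\|v_i-v_i'\|^2.$$

Summing first over the indices after $a_l$, we obtain

$$
\begin{aligned}
N\big(\psi(\mathrm{Ad}_{W_l})\big)^2&\le8\sum_{|\mathbf a|=mJ}\|K_{\mathbf a}\Pi_{a_l}\|^2=8\sum_{|\mathbf b|=l-1}\sum_a\|f_a(W_l)K_{\mathbf b}\Pi_a\|^2\\
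&\le\frac8{\rho^2}\sum_{|\mathbf b|=l-1}\|[W_l,K_{\mathbf b}]\|^2.
\end{aligned}\tag{16}
$$

The last step holds entry by entry in an eigenbasis of $W_l$, because $f_a(z_p)\ne0$ and $z_q\notin I_a$ imply $|z_p-z_q|\ge\rho$.

*3) Averaging over one scale.* Write $\psi(z)=\sum_{k\in\mathbb Z}\psi_kz^k$. By smoothness, $\sum_k|k\psi_k|<\infty$. Let $W'$ be an independent copy of $W_l$, so that $A_{s_l}=1-\mathbb E'\mathrm{Ad}_{W'}$. From (13) and $\|[W',W_l^k]\|\le|k|\,\|[W',W_l]\|$ we get, for every frame,

$$N\big([A_{s_l},\psi(\mathrm{Ad}_{W_l})]\big)\le2\sum_k|k\psi_k|\;\mathbb E'\|[W',W_l]\|.\tag{17}$$

Let $B_j$ be the mean of $\psi(\mathrm{Ad}_{W_l})$ over the $m$ unitaries of time $t_j$. By (13), $N(B_jA_{t_j})\le N(B_j)+N([A_{t_j},B_j])$. Convexity of $N^2$, together with (11) and (15)–(17), shows that

$$\mathcal E:=\sum_{j<J}\frac{N(B_jA_{t_j})^2}{t_j}\qquad\text{satisfies}\qquad\mathbb E\,\mathcal E\le CJmH.$$

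Next we use the sampling argument of [Ahlswede and Winter, 2002], through the matrix Bernstein inequality [Tropp, 2012, Theorem 1.6]. For $m$ independent centred $d\times d$ matrices $Z_l$ with $\|Z_l\|_{\rm op}\le b$, that inequality gives

$$\Pr\Big(\Big\|\sum_lZ_l\Big\|_{\rm op}\ge x\Big)\le2d\exp\Big(-\frac{x^2/2}{mb^2+bx/3}\Big).$$

Take $Z_l=\mathrm{Ad}_{W_l}-e^{-t_j\Delta}$, $d=n^2$, $b=2$ and $x=m/8$. For a large absolute $C_0$, the $J$ failure probabilities sum to less than $1/2$. By Markov's inequality and the choice of $\psi$, some outcome satisfies

$$\mathcal E\le CJmH,\qquad\|B_j-A_{t_j}\|_{\rm op}\le\tfrac14\quad\text{for all }j<J.\tag{18}$$

Fix this outcome.

*4) Summing over the scales.* Put

$$\Sigma_2=\sum_{j<J}\frac{N(A_{t_j})^2}{t_j},\qquad\Sigma_4=\sum_{j<J}\frac{N(A_{t_j}^2)^2}{t_j}.$$

By (18), $N(A_{t_j}^2)\le N(B_jA_{t_j})+\frac14N(A_{t_j})$. Hence $\Sigma_4\le2\mathcal E+\Sigma_2/8$.

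The identity $A_{2t}=2A_t-A_t^2$ gives

$$A_{2t}^2+3A_t^4-3A_t^2=A_t^2(1-2A_t)^2\succeq0.$$

Evaluate this on the frame at $t=t_j$, divide by $t_j$ and sum over $j<J$. The result is $3\Sigma_2\le2\Sigma_2+2n/t_J+3\Sigma_4$. Together with the bound on $\Sigma_4$, it implies $\Sigma_2\le10\mathcal E+4n/t_J$.

Finally, the identity $A_t/t-A_{2t}/(2t)=A_t^2/(2t)$ telescopes to give

$$\frac1\tau\sum_iw_i\langle P_i,A_\tau P_i\rangle\le\frac{\Sigma_2}2+\frac n{t_J}\le5\mathcal E+\frac{3n}{t_J}.$$

With (18), this proves (12). ∎

### C. Orthogonalisation

For a finite family of real symmetric matrices $S_b$ and a unit vector $v\in\mathbb C^n$, let

$$\mathrm{Var}_S(v)=\sum_b\big(\|S_bv\|^2-(v^*S_bv)^2\big)=\min_{x\ \rm real}\sum_b\|(S_b-x_b)v\|^2.$$

Its sum over an orthonormal basis is the off-diagonal energy of the family in that basis.

**Lemma 2.** *For every frame there is an orthonormal basis $u_1,\dots,u_n$ of $\mathbb R^n$ with*

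$$\sum_i\mathrm{Var}_S(u_i)\le(1+2\log n)\sum_iw_i\mathrm{Var}_S(v_i).$$

*Proof.* Consider vectors $y_i\in\mathbb R^k$ with $\sum_iy_iy_i^T=I$, carrying real labels $x_i=(x_{ib})_b$. Define

$$\bar S_b=\sum_ix_{ib}y_iy_i^T,\qquad\nu=\sum_i\|x_i\|^2\|y_i\|^2-\sum_b\|\bar S_b\|^2.$$

Expanding the squares shows that, for any symmetric family $S$,

$$\sum_{i,b}\|(S_b-x_{ib})y_i\|^2=\nu+\sum_b\|S_b-\bar S_b\|^2.\tag{19}$$

We claim that $\bar S$ has off-diagonal energy at most $2\nu\sum_{l=2}^k1/l$ in some orthonormal basis. This is trivial for $k=1$. For the induction step we use the sampling rule for determinantal processes [Hough et al., 2006].

Choose $u=y_i/\|y_i\|$ with probability $\|y_i\|^2/k$. Then $\mathbb E\,uu^T=I/k$, and (19) with $S=\bar S$ gives $\mathbb E\,\mathrm{Var}_{\bar S}(u)\le\nu/k$. Project all the $y_i$ onto $u^\perp$ and keep their labels. The new matrices are the compressions of the $\bar S_b$ to $u^\perp$, and $\nu$ becomes

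$$\nu'=\nu-\sum_i\|x_i\|^2(u^Ty_i)^2+\sum_b\|\bar S_bu\|^2+\mathrm{Var}_{\bar S}(u).$$

Hence $\mathbb E\nu'\le\nu-\nu/k+\nu/k=\nu$. Adjoining $u$ to a basis of $u^\perp$ adds exactly $2\mathrm{Var}_{\bar S}(u)$ to the off-diagonal energy. Applying the induction hypothesis on $u^\perp$ and averaging over $u$ proves the claim.

Now take as vectors the real and imaginary parts of the $\sqrt{w_i}\,v_i$, both labelled by $(v_i^*S_bv_i)_b$. The left side of (19) equals $\sum_iw_i\mathrm{Var}_S(v_i)$. In the basis given by the claim, the off-diagonal energy of $S$ is at most

$$\Big(\big(\textstyle\sum_b\|S_b-\bar S_b\|^2\big)^{1/2}+\sqrt{2\nu\log n}\Big)^2\le(1+2\log n)\Big(\nu+\sum_b\|S_b-\bar S_b\|^2\Big).\qquad∎$$

To apply Lemma 2, let $W$ have time $\tau$. Let $Y_b$ run through the entrywise real and imaginary parts of $\sqrt{\Pr(W=V)}\,V$, over all values $V$ of $W$. Since $e^{-\tau\Delta}$ is real,

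$$e^{-\tau\Delta}X=\sum_bY_bXY_b^T,\qquad\sum_bY_b^TY_b=\sum_bY_bY_b^T=I.$$

Write $Y_b=S_b+Z_b$, with $S_b$ symmetric and $Z_b$ skew-symmetric. Then $\sum_b(S_b^2+Z_b^TZ_b)=I$, and (10) gives $\sum_b\|Z_b\|^2=h(\tau)/2\le H\tau$.

For a unit vector $v$, the number $v^*S_bv$ is real and $v^*Z_bv$ is imaginary. Therefore

$$\langle vv^*,A_\tau vv^*\rangle=\mathrm{Var}_S(v)+\sum_b\big(\|Z_bv\|^2-|v^*Z_bv|^2\big).$$

The last sum is non-negative, and its total over an orthonormal basis is at most $H\tau$. Lemmas 1 and 2 thus provide $U\in O(n)$ with

$$c:=\sum_i\langle E_i,A_\tau E_i\rangle\le C\log n\,\big(J\log(nJ)\,H\tau+n2^{-J}\big).\tag{20}$$

### D. Removal of the Truncation

**Lemma 3.** *If $c\le1/200$, then $\mathcal L_{\rm opt}\le10c/\tau$.*

*Proof.* Let $X_i$ be the projection of $E_i$ onto the spectral subspace $\tau\Delta\le1$. It is real and symmetric. With $e_i=\|E_i-X_i\|$, (9) gives

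$$\sum_ie_i^2+\tau\sum_i\langle X_i,\Delta X_i\rangle\le2c\le\frac1{100}.\tag{21}$$

By Weyl's inequality, $X_i$ has one eigenvalue $\mu_i\ge9/10$, and the others are at most $1/10$. Let $v_i$ be the real unit eigenvector for $\mu_i$ with $u_i^Tv_i\ge0$. The identity $\mu_i(I-E_i)v_i=(I-E_i)(X_i-E_i)v_i$ gives $\|v_i-u_i\|\le2e_i$. So $V=[v_1,\dots,v_n]$ satisfies $\|V-U\|\le1/5$ and $\|V^{-1}\|_{\rm op}\le5/4$.

Computing in an eigenbasis of $X_i$, we find

$$\|[M_r,X_i]\|^2\ge2(4/5)^2\|(I-v_iv_i^T)M_rv_i\|^2.$$

Let $D_r$ be the diagonal matrix with entries $v_i^TM_rv_i$. By (21),

$$\sum_r\|M_r-VD_rV^{-1}\|^2\le\Big(\frac54\Big)^2\sum_r\|M_rV-VD_r\|^2\le\Big(\frac54\Big)^4\frac{2c}\tau\le\frac{5c}\tau.$$

Let $U'$ be the orthogonal factor in the QR decomposition of $V$. Each $U'^TVD_rV^{-1}U'$ is upper triangular. The strictly lower triangular parts of the matrices $U'^TM_rU'$ therefore have total energy at most $5c/\tau$. By symmetry, $\mathcal L(U')\le10c/\tau$. ∎

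Choose $J=\lceil C_1\log n\rceil$, with $C_1$ so large that (20) implies

$$c\le C_2H\tau\log^3n+\frac1{400}.$$

If $H>0$, take the largest $\tau\in2^{\mathbb Z}$ for which the first term is at most $1/400$. Lemma 3 gives

$$\mathcal L_{\rm opt}\le\frac1{20\tau}\le40C_2H\log^3n.$$

If $H=0$, the first inequality holds for every $\tau\in2^{\mathbb Z}$, so $\mathcal L_{\rm opt}=0$. This proves Theorem 1. ∎

## VI. SMALL NOISE AND COMPLEX SIGNALS

### A. A Vanishing Relative Gap

When the joint eigenvalues are well separated, the bound (5) is nearly exact. For $U_*\in O(n)$, split $U_*^TM_rU_*=D_r+O_r$ into its diagonal and off-diagonal parts. Define the empirical quantities

$$\hat\gamma=\min_{i<j}\sum_r\big([D_r]_{ii}-[D_r]_{jj}\big)^2,\qquad\eta=\Big\|\sum_rO_r^2\Big\|_{\rm op}.$$

**Theorem 2.** *If $U_*$ is a stationary point of (2) and $64\eta<\hat\gamma$, then*

$$0\le\mathcal L(U_*)-L_\Delta\le\frac{8\eta}{\hat\gamma}\,\mathcal L(U_*).$$

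*Proof.* We may assume $U_*=I$. Stationarity reads $\sum_r[D_r,O_r]=0$. Let $\Delta_O$ be the operator (3) built from the $O_r$. Since $\sum_r\|[O_r,X]\|^2\le4\eta\|X\|^2$, we have $0\preceq\Delta_O\preceq2\eta$. For diagonal $X$, the Jacobi identity gives $[D_r,[O_r,X]]=[[D_r,O_r],X]$, so $\Delta X=\Delta_OX$.

Split the real symmetric matrices into diagonal matrices (index 1) and matrices with zero diagonal (index 2). The blocks of $\Delta$ satisfy

$$\mathrm{Tr}\,\Delta_{11}=\mathcal L(U_*),\qquad\Delta_{11}\preceq2\eta,\qquad\|\Delta_{21}\|^2\le\sum_i\|\Delta_OE_i\|^2\le2\eta\,\mathcal L(U_*).$$

On the second subspace $\sum_r\|[D_r,X]\|^2\ge\hat\gamma\|X\|^2$, so

$$\Delta_{22}\succeq\tfrac12\big(\sqrt{\hat\gamma}-2\sqrt\eta\big)^2\ge2\eta+\hat\gamma/4.$$

Let $\Pi$ be a rank-$n$ orthogonal projector with $\mathrm{Tr}(\Delta\Pi)=L_\Delta$. Put $\theta=\mathrm{Tr}\,\Pi_{22}=\mathrm{Tr}(1-\Pi_{11})$. Since $\Pi^2=\Pi$, we have $\|\Pi_{21}\|^2\le\theta$. Hence

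$$\mathcal L(U_*)-L_\Delta\le2\eta\theta-\Big(2\eta+\frac{\hat\gamma}4\Big)\theta+2\sqrt{2\eta\,\mathcal L(U_*)\,\theta}\le\frac{8\eta}{\hat\gamma}\,\mathcal L(U_*).\qquad∎$$

In the model (1), a global minimiser has $\eta\le\mathcal L_{\rm opt}\le R\sigma^2$. If the noiseless joint eigenvalues are distinct, $\hat\gamma$ stays bounded away from zero as $\sigma\to0$. The relative gap of $L_\Delta$ is then $O(\sigma^2)$ for every $R$. For $L(V_*)$ it equals $1$ on all non-commuting data with $R\le n$.

### B. Hermitian Matrices

Theorem 1 also holds for Hermitian $M_r$ and unitary $U$. In this case $\lambda_i^\pm$ are the eigenvalues of

$$\tilde\Delta=\frac12\sum_r(M_r\otimes I-I\otimes M_r)^2$$

on symmetric and antisymmetric tensors, and $h$ is given by the first expression in (6). The proof still uses the operator $\Delta$ of (3), with two changes.

First, apply the compactness argument of Section V-A to the pairs $(e^{i\sqrt sG},e^{-i\sqrt sG})$. It gives a random pair of unitaries $(W,\tilde W)$, each of time $t$, with $\mathbb E\,W\otimes\tilde W=e^{-t\tilde\Delta}$. Then

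$$h(t)=n-\mathbb E\,\mathrm{Tr}(W\tilde W)=\tfrac12\mathbb E\|W-\tilde W^*\|^2.$$

Independent pairs multiply componentwise, so (11) follows with $\tilde W^*$ in place of $W^T$. In the basis $U$,

$$\mathbb E\sum_iW_{ii}\tilde W_{ii}=\sum_i\langle u_i\otimes u_i,e^{-t\tilde\Delta}\,u_i\otimes u_i\rangle\ge n-t\mathcal L(U).$$

By Cauchy–Schwarz, the remaining terms of $\mathbb E\,\mathrm{Tr}(W\tilde W)$ sum to at most $t\mathcal L(U)$ in modulus. So again $h(t)\le2t\mathcal L(U)$.

Second, Lemmas 2 and 3 hold over $\mathbb C$, with adjoints in place of transposes and without splitting vectors into real and imaginary parts. Apply Lemma 2 to the matrices $(V+V^*)/2$ and $(V-V^*)/(2i)$, weighted by $\sqrt{\Pr(W=V)}$. For this family $\mathrm{Var}_S(v)=\langle vv^*,A_\tau vv^*\rangle$, which gives (20).

## VII. EXAMPLES

The factor in (8) cannot be replaced by a constant, even if all three spectral bounds are combined.

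**Proposition 1.** *For infinitely many $n$ there is a real symmetric family with $L(V_*)=L_\Delta=0$ and*

$$\mathcal L_{\rm opt}\ge C^{-1}(\log n)^{3/2}H>0.$$

*Proof.* For the pair $(\sigma_1,\sigma_3)$, the symmetric eigenvalues are $0,2,2$ and the skew-symmetric eigenvalue is $4$. Thus $\mathrm{Tr}(\mathsf Te^{-t\Delta})=2-(1-e^{-2t})^2$.

Consider the $2d$ matrices on $(\mathbb R^2)^{\otimes d}$ that act as $\sigma_1$ or $\sigma_3$ on one factor and as the identity on the others. The signed trace is multiplicative over the factors, so this family has

$$h(t)\le2^d\min(1,2dt^2).$$

Also $(\sigma_1-x)^2+(\sigma_3-x')^2\succeq I$ for all real $x,x'$. Hence $\sum_r(M_r-x_r)^2\succeq dI$ for all real $x_r$.

For each $k=1,\dots,d$, take $2^k$ copies of this family scaled by $2^{-k/2}$. Form the direct sum of all these copies, which has dimension $n_0\le2^{2d+1}$. The function $h$ is additive over direct sums, because $\Delta$ preserves each block and transposition exchanges the off-diagonal blocks. Summing two geometric series,

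$$\frac{h(t)}t\le2^d\sum_{k=1}^d\min\Big(\frac{2^k}t,\frac{2dt}{2^k}\Big)\le4\sqrt{2d}\;2^d.$$

On the other hand, $\sum_r(M_r-x_r)^2$ dominates the fixed matrix that equals $d2^{-k}I$ on each block of scale $k$. Summing over any orthonormal basis bounds $\mathcal L_{\rm opt}$ below by the trace of that matrix, which is $d^22^d$. So $\mathcal L_{\rm opt}\ge d^{3/2}H/3$.

Finally, take the direct sum of $2n_0$ copies of the whole family. Both estimates are multiplied by $2n_0$, and $n=2n_0^2\le2^{4d+3}$. The kernel of $\Delta$ contains $Y\otimes I_{n_0}$ for every symmetric $Y$ of order $2n_0$. These matrices span a space of dimension greater than $n$, so $L_\Delta=0$. Since $R=2d\le n$, also $L(V_*)=0$. Positivity of $H$ follows from Theorem 1. ∎

## VIII. CONCLUSIONS

The eigenvalues of the double commutator operator, sorted by parity, determine the global minimum of the joint diagonalization objective within a factor $O(\log^3n)$ on every input. In ICA, this estimates from both sides the least noise energy that explains the observed cumulants, without computing a mixing matrix. At small noise and with distinct joint eigenvalues, the same spectrum certifies the minimum with relative error $O(\sigma^2)$.

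We have not optimised the constant in Theorem 1, and we have not determined the best exponent of $\log n$. It lies between $3/2$ and $3$.

## REFERENCES

[Ahlswede and Winter, 2002] Ahlswede, R. and Winter, A. (2002). Strong converse for identification via quantum channels. *IEEE Transactions on Information Theory*, 48(3):569–579.

[Bansil and Kachkovskiy, 2026] Bansil, M. and Kachkovskiy, I. (2026). On almost commuting matrices with respect to the normalized Hilbert–Schmidt norm. arXiv:2608.31000.

[Cardoso, 1999] Cardoso, J.-F. (1999). High-order contrasts for independent component analysis. *Neural Computation*, 11(1):157–192.

[Colombo et al., 2016] Colombo, N., Thunberg, J., and Goncalves, J. (2016). Global optimality bounds for ICA algorithms.

[Glashoff and Bronstein, 2013] Glashoff, K. and Bronstein, M. M. (2013). Almost-commuting matrices are almost jointly diagonalizable. arXiv:1305.2135.

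[He and Kressner, 2022] He, H. and Kressner, D. (2022). Randomized joint diagonalization of symmetric matrices. arXiv:2212.07248.

[Hough et al., 2006] Hough, J. B., Krishnapur, M., Peres, Y., and Virág, B. (2006). Determinantal processes and independence. *Probability Surveys*, 3:206–229.

[Kachkovskiy and Safarov, 2016] Kachkovskiy, I. and Safarov, Y. (2016). Distance to normal elements in C\*-algebras of real rank zero. *Journal of the American Mathematical Society*, 29(1):61–80.

[Kümmerer and Maassen, 1987] Kümmerer, B. and Maassen, H. (1987). The essentially commutative dilations of dynamical semigroups on $M_n$. *Communications in Mathematical Physics*, 109:1–22.

[Maehara and Murota, 2011] Maehara, T. and Murota, K. (2011). Algorithm for error-controlled simultaneous block-diagonalization of matrices. *SIAM Journal on Matrix Analysis and Applications*, 32(2):605–620.

[McKean and Singer, 1967] McKean, H. P. and Singer, I. M. (1967). Curvature and the eigenvalues of the Laplacian. *Journal of Differential Geometry*, 1:43–69.

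[O'Donnell and Venkateswaran, 2022] O'Donnell, R. and Venkateswaran, R. (2022). The quantum union bound made easy. In *Symposium on Simplicity in Algorithms*. SIAM.

[Tropp, 2012] Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4):389–434.
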